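\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ua}{\underline{a}}
\newcommand{\oa}{\overline{a}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sig}{sig}

\begin{document}

\title{\LARGE\bf A Short Proof of Finite-time Consensus with Unknown
Lipschitz Dynamics Under a Corrected Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Cao and Ren (arXiv:1302.4761) on
finite-time consensus for $n$ scalar agents with a common unknown
Lipschitz drift. The interaction graph is directed and switching, always
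has a directed spanning tree, and has its nonzero weights between two
positive constants. The theorem cannot be proved as stated: we show that
its gain condition is insufficient for every $n\geq3$, even under a fixed
graph. We give a short proof of the same conclusion, for the same
algorithm and the same graphs, under a corrected gain condition. The
corrected threshold equals the original one for $n=2$. For every $n$ it
is within a factor $e-1$ of the best threshold valid for this whole class
of graphs and drifts. The proof uses one piecewise linear Lyapunov
function, whose derivative is bounded by a telescoping sum. It needs no
dwell time and gives an explicit bound on the settling time.
\end{abstract}

\section{Introduction}

In a consensus problem, the agents of a network try to agree on a common
state while each of them sees only its neighbors. When the interaction is
directed and changes with time, the usual measure of disagreement is the
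difference between the largest and the smallest state. This quantity need
not decrease at every instant, so it is commonly estimated over time
windows, as in~\cite{Moreau}.

Nonlinear algorithms can produce exact agreement in finite time.
In~\cite{Cortes}, this is achieved by discontinuous gradient flows, and
in~\cite{HHB} by a continuous algorithm, in both cases on undirected
graphs. In~\cite{WangXiao}, fractional powers of the relative states are
used on undirected switching graphs and on fixed directed graphs with a
detailed balance property. In~\cite{Gomez}, switching networks are
studied for algorithms that apply one nonlinearity to the sum of the
relative states. The agents in these papers have no dynamics of their
own.

An inherent drift may push the agents apart, and the coupling must then
be strong enough to overcome it. In~\cite{YCC}, conditions for asymptotic
consensus are obtained under a fixed directed graph. The work closest to
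ours is~\cite{CaoRen}. Its main result, Theorem~4.1, asserts finite-time
consensus with an unknown Lipschitz drift under any directed switching
graph that has a spanning tree on each switching interval, once the gain
exceeds a threshold of order $n^2$. The argument passes through a
comparison theorem with five conditions, an auxiliary discontinuous
switched system, set-valued derivatives, and separate asymptotic and
finite-time phases. We know of no other proof for this class of graphs.

The purpose of this paper is to replace that argument by a direct one. One
change in the statement is unavoidable, because \emph{the threshold stated
in~\cite{CaoRen} is too small for every $n\geq3$}. Any threshold valid for
all the graphs in question grows at least like $(n-1)!$. We therefore
prove the theorem with a corrected threshold, and show that this threshold
cannot be lowered by more than a factor $e-1<1.72$. No other hypothesis is
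strengthened, and the dwell-time hypothesis is removed. Our statements
about~\cite{CaoRen} refer to the 2013 arXiv text. We have not examined the
later journal version.

The proof assigns to each agent its distance to the farthest agent, sorts
these distances, and adds them with rapidly decreasing coefficients. The
idea of summing sorted quantities with rapidly decreasing coefficients
comes from~\cite{HT}, where it is applied to the states themselves under a
cut-balance assumption. Using farthest distances lets us treat both ends
of the group at once, so that no reciprocity is needed and the root may
change arbitrarily. The final integration is the standard finite-time
argument of~\cite{BB}. Our lower bound uses a directed path with backward
edges, a type of graph known to produce factorial behavior for random
walks~\cite{ACP}.

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:tool} proves
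the Lyapunov inequality, and Section~\ref{sec:main} deduces finite-time
consensus from it. Section~\ref{sec:ex} contains the counterexamples and
the lower bound on the gain, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{Notations}
Throughout, $n\geq2$ and $\alpha\in(0,1)$. For $s\in\re$, write
$s^+=\max\{s,0\}$ and $\sig(s)^\alpha=\sgn(s)|s|^\alpha$. For
$x\in\re^n$, let
\[
D(x)=\max_i x_i-\min_i x_i,\qquad E_i(x)=\max_j|x_i-x_j|.
\]
We call $h:\re\to\re$ \emph{admissible} if it is continuous, odd and
nondecreasing, and $h(s+s')\leq h(s)+h(s')$ for all $s,s'\geq0$.

\subsection{Graph Theory Notions}
A nonnegative matrix $[a_{ij}]$ with zero diagonal defines a directed
graph in which $j$ is a \emph{neighbor} of $i$, written
$j\in\mathcal N_i$, when $a_{ij}>0$. An agent $\rho$ is a \emph{root} if
for every agent $i$ there are distinct agents $i=i_0,i_1,\ldots,i_m=\rho$
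with $i_{\nu+1}\in\mathcal N_{i_\nu}$ for $0\leq\nu<m$. Having a directed
spanning tree means having a root.

\subsection{Problem Statement}
The agents have states $r_i\in\re$ and obey
\begin{equation}\label{eq:sys}
\dot r_i=\phi(t,r_i)+u_i,\qquad
u_i=\beta\sum_{j}a_{ij}(t)\,h(r_j-r_i),
\end{equation}
where $\beta>0$ is the gain and $h$ is admissible. We make the following
assumptions.
\begin{itemize}
\item[(A1)] For some $\gamma\geq0$, we have
$|\phi(t,s)-\phi(t,s')|\leq\gamma|s-s'|$ for all $t,s,s'$.
\item[(A2)] For every $t$, the graph of $[a_{ij}(t)]$ has a root, and its
nonzero weights lie in $[\ua,\oa]$, where $0<\ua\leq\oa$ are constants.
\end{itemize}
A solution is a locally absolutely continuous function
satisfying~\eqref{eq:sys} almost everywhere. If the data are measurable in
$t$ and $\phi(\cdot,0)$ is locally integrable, then solutions exist on
$[0,\infty)$ by Carath\'eodory's theorem~\cite{Filippov}, since the
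right-hand side is continuous in $r$ and grows at most linearly. Our
estimates hold for every solution, so uniqueness is not needed.

The algorithm of~\cite{CaoRen} is~\eqref{eq:sys} with $h=h_\alpha$, where
\begin{equation}\label{eq:h}
h_\alpha(s)=\sgn(s)\max\{|s|,|s|^\alpha\}.
\end{equation}
Thus the exponent is $\alpha$ for $|s|<1$ and $1$ for $|s|\geq1$. The
function $h_\alpha$ is admissible, because a maximum of subadditive
functions is subadditive. The goal is \emph{finite-time consensus}, that
is, $D(r(t))=0$ for all sufficiently large $t$.

\begin{remark}\label{rem:orig}
Theorem~4.1 of~\cite{CaoRen} is stated for scalar states. It assumes (A1)
with $\gamma>0$, (A2), and piecewise constant weights with a positive
dwell time. It claims finite-time consensus for $h=h_\alpha$ whenever
$\beta\geq(\gamma+\epsilon_1)/(\ua q_{n-1})+\epsilon_2$, where
$\epsilon_1,\epsilon_2>0$ are arbitrary and $q_m$ is the largest constant
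such that
\[
\sum_{i=1}^m x_i^2-\sum_{i=2}^m x_ix_{i-1}\geq q_m\sum_{i=1}^m x_i^2
\quad\text{on }\re^m.
\]
This constant is the least eigenvalue of the $m\times m$ tridiagonal
matrix with diagonal $1$ and off-diagonal $-1/2$, namely
$1-\cos(\pi/(m+1))$. Hence the gain condition of~\cite{CaoRen} is
\begin{equation}\label{eq:old}
\beta\ua>\frac{\gamma}{1-\cos(\pi/n)}.
\end{equation}
\end{remark}

\section{A Stability Tool By Sorting}\label{sec:tool}

In this section, we construct one Lyapunov function for all the graphs
allowed by (A2). Let $M=\oa/\ua\geq1$, $w_0=1$, and
\begin{equation}\label{eq:w}
w_k=\prod_{j=0}^{k-1}(1+jM),\qquad
\sigma=\sum_{k=1}^{n-1}\frac1{w_k}.
\end{equation}
Since $w_1=1$ and $w_k\geq k!$, we have $1\leq\sigma<e-1$. Arrange the $n$
numbers $E_i(x)$ as $E_{(0)}\geq E_{(1)}\geq\cdots\geq E_{(n-1)}$, and
define
\begin{equation}\label{eq:V}
V(x)=\sum_{k=1}^{n-1}\frac{E_{(k)}}{w_k}.
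\end{equation}
The two extreme agents give $E_{(0)}=E_{(1)}=D$, so
\begin{equation}\label{eq:equiv}
D\leq V\leq\sigma D.
\end{equation}

\begin{theorem}\label{th:tool}
Assume (A1) and (A2), and let $h$ be admissible. Along every solution
of~\eqref{eq:sys}, $V$ is locally absolutely continuous and, for almost
every $t$,
\begin{equation}\label{eq:key}
\dot V\leq\gamma V-\frac{\beta\ua}{w_{n-1}}\,h(D).
\end{equation}
\end{theorem}

\begin{IEEEproof}
The coefficients $1/w_k$ decrease, so $V(x)$ is the largest of the
finitely many linear forms
$\sum_{k=1}^{n-1}\pm(x_{i_k}-x_{j_k})/w_k$ in which
$i_1,\ldots,i_{n-1}$ are distinct. In particular $V$ is Lipschitz, and
$V(r(\cdot))$ is locally absolutely continuous. Fix $t>0$ at which it is
differentiable and~\eqref{eq:sys} holds. If a form $L$ attains the maximum
at $r(t)$, then $V(r(\cdot))-L(r(\cdot))$ has a minimum at $t$, and hence
$\dot V=L(\dot r)$. We may therefore break ties as we please. If $D=0$,
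then $V(r(\cdot))$ itself has a minimum at $t$, and both sides
of~\eqref{eq:key} vanish. Suppose that $D>0$.

Call an agent \emph{upper} if its state is strictly above the midpoint of
$[\min_i r_i,\max_i r_i]$, and \emph{lower} otherwise. Replacing $r$ by
$-r$ and $\phi(t,s)$ by $-\phi(t,-s)$ if necessary, we may assume that
some root is lower at time $t$. Let $z_i=D-E_i$, which is the distance
from $r_i$ to the nearer end of the interval. Relabel the agents
$0,\ldots,n-1$ so that $r_0$ is the minimum, $r_1$ is the maximum, and
\[
0=z_0=z_1\leq z_2\leq\cdots\leq z_{n-1}\leq D/2.
\]
Then $E_{(k)}=E_k$, which equals $r_k-r_0$ for upper $k$ and $r_1-r_k$ for
lower $k$. By (A1),
\begin{equation}\label{eq:dV}
\dot V\leq\gamma V+\beta\ua\sum_{k=1}^{n-1}\frac{v_k}{w_k},
\end{equation}
where $\beta\ua\,v_k$ denotes $u_k-u_0$ for upper $k$ and $u_1-u_k$ for
lower $k$. Define the downward pull on an upper agent $k$ by
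\[
p_k=\sum_{j\in\mathcal N_k}h\big((r_k-r_j)^+\big),
\]
and set $p_k=0$ for lower $k$. Let $S_k=p_1+\cdots+p_k$ and $S_0=0$.

\emph{Step 1: Bound each $v_k$.} For $k\geq1$, let $m_k$ be the number of
agents among $0,\ldots,k-1$ on the same side as $k$. Agents $0$ and $1$
are on different sides, so $m_k\leq k-1$. An agent that pulls $k$ toward
its own end of the interval lies strictly closer to that end. It is
therefore one of these $m_k$ agents, and it is within distance $z_k$ of
$r_k$. Since also $u_0\geq0$ and $u_1\leq-\beta\ua\,p_1$, we obtain
\begin{equation}\label{eq:local}
v_k\leq
\begin{cases}
Mm_kh(z_k)-p_k,&k\text{ upper},\\
Mm_kh(z_k)-p_1,&k\text{ lower}.
\end{cases}
\end{equation}

\emph{Step 2: Follow a path to the root.} Take distinct agents
$1=i_0,i_1,\ldots$, each a neighbor of the preceding one, ending at a
lower root. If $i_0,\ldots,i_{\mu-1}$ are upper, then monotonicity and
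subadditivity of $h$ give
\[
h(r_1-r_{i_\mu})
\leq\sum_{\nu<\mu}h\big((r_{i_\nu}-r_{i_{\nu+1}})^+\big)
\leq\sum_{\nu<\mu}p_{i_\nu}.
\]
Given $k\geq1$, stop at the first agent with state at most $r_1-z_k$.
Because $z_k\leq D/2$, such an agent exists and all earlier agents on the
path are upper. They satisfy $z_i<z_k$, so their labels lie in
$\{1,\ldots,k-1\}$. Thus
\begin{equation}\label{eq:path1}
h(z_k)\leq S_{k-1}.
\end{equation}
Stopping instead at the first lower agent, say $\ell$, gives
\begin{equation}\label{eq:path2}
h(D-z_\ell)\leq S_{n-1}.
\end{equation}

\emph{Step 3: Telescope.} By~\eqref{eq:local} and~\eqref{eq:path1}, every
$k\geq1$ satisfies
\begin{equation}\label{eq:tel}
\frac{v_k}{w_k}\leq\frac{(k-1)MS_{k-1}-p_k}{w_k}
=\frac{S_{k-1}}{w_{k-1}}-\frac{S_k}{w_k}.
\end{equation}
If $\ell\neq0$, then for $k=\ell$ this inequality holds with
$h(z_\ell)/w_\ell$ to spare. Indeed, if one of the agents
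$2,\ldots,\ell-1$ is upper, then $m_\ell\leq\ell-2$, which saves
$Mh(z_\ell)\geq h(z_\ell)$ in the numerator. Otherwise
$p_1=S_{\ell-1}\geq h(z_\ell)$, and the saving comes from the term $-p_1$
in~\eqref{eq:local}, which~\eqref{eq:tel} discards. If $\ell=0$, then
$h(z_\ell)=0$. In all cases, summing over $k$ and
using~\eqref{eq:path2} and $w_\ell\leq w_{n-1}$ gives
\begin{align*}
\sum_{k=1}^{n-1}\frac{v_k}{w_k}
&\leq-\frac{S_{n-1}}{w_{n-1}}-\frac{h(z_\ell)}{w_\ell}\\
&\leq-\frac{h(D-z_\ell)+h(z_\ell)}{w_{n-1}}
\leq-\frac{h(D)}{w_{n-1}}.
\end{align*}
Together with~\eqref{eq:dV}, this proves~\eqref{eq:key}.
\end{IEEEproof}

\begin{remark}
Inequality~\eqref{eq:path1} says that each outward pull on an agent is
bounded by the downward pulls on the agents that precede it. The
coefficients $1/w_k$ are chosen so that the latter pay for the former.
They depend on the weight ratio $M$. This is in line with the
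discrete-time result of~\cite{OM} that, for $n>2$, no single
submultiplicative consensus seminorm contracts all stochastic matrices
with a positive diagonal and a rooted graph.
\end{remark}

\section{Finite-time Consensus Under a Directed Switching Graph}
\label{sec:main}

We now integrate~\eqref{eq:key}. Write $\lambda=\ua/(\sigma w_{n-1})$.

\begin{theorem}\label{th:main}
Assume (A1) and (A2), and let $h=h_\alpha$. Suppose that
$\beta\lambda>\gamma$, that is,
\begin{equation}\label{eq:new}
\beta\ua>\sigma\gamma\prod_{j=1}^{n-2}\Big(1+j\,\frac{\oa}{\ua}\Big),
\end{equation}
where $\sigma<e-1$ is given by~\eqref{eq:w}. Then every solution
of~\eqref{eq:sys} satisfies $r_1(t)=\cdots=r_n(t)$ for all $t\geq T$,
where
\[
T=\frac{D(r(0))^{1-\alpha}}{(1-\alpha)(\beta\lambda-\gamma)}.
\]
\end{theorem}

\begin{IEEEproof}
Let $W=V/\sigma$, so that $W\leq D$ by~\eqref{eq:equiv}. Since
$h_\alpha(D)\geq\max\{W,W^\alpha\}$, Theorem~\ref{th:tool} gives
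\[
\dot W\leq\gamma W-\beta\lambda\,h_\alpha(D)
\leq-(\beta\lambda-\gamma)W^\alpha
\]
almost everywhere. Hence $W$ is nonincreasing, and while it is positive,
$W^{1-\alpha}$ decreases at rate at least
$(1-\alpha)(\beta\lambda-\gamma)$. As $W(0)\leq D(r(0))$, we get $W=0$,
and so $D=0$, for all $t\geq T$.
\end{IEEEproof}

\begin{remark}
For $n=2$, both~\eqref{eq:old} and~\eqref{eq:new} read $\beta\ua>\gamma$.
For vector states, Theorem~\ref{th:main} applies to each coordinate,
provided that $\phi$ and $h_\alpha$ act on each coordinate separately. We
make no claim about the vector algorithm in which the exponent is selected
by the Euclidean norm of $r_i-r_j$.
\end{remark}

The same inequality covers three other algorithms considered
in~\cite{CaoRen}. Part~(a) below contains Corollary~4.4 of that paper with
no change in the gain.

\begin{corollary}
Assume (A1) and (A2). Every solution of~\eqref{eq:sys} has the following
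properties.
\begin{itemize}
\item[(a)] If $\phi=0$ and $h(s)=\sig(s)^\alpha$, it reaches consensus in
finite time for every $\beta>0$.
\item[(b)] If $h(s)=s+\eta\sig(s)^\alpha$ with $\eta>0$, and
$\beta\lambda\geq\gamma$, it reaches consensus in finite time.
\item[(c)] If $h(s)=s$, then
$D(r(t))\leq\sigma e^{(\gamma-\beta\lambda)t}D(r(0))$.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
Each $h$ is admissible, so $\dot W\leq\gamma W-\beta\lambda h(W)$, where
we may take $\gamma=0$ in~(a). In the three cases the right-hand side is
at most $-\beta\lambda W^\alpha$, $-\beta\lambda\eta W^\alpha$, and
$(\gamma-\beta\lambda)W$, respectively. Integrate and
use~\eqref{eq:equiv}.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

In this section, exact solutions show that~\eqref{eq:old} must be replaced
and that~\eqref{eq:new} is nearly optimal. We take $h=h_\alpha$, a fixed
graph, and $\phi(t,s)=\gamma s$ with $\gamma>0$. While all agents are at
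least $1$ apart, \eqref{eq:sys} coincides with the linear system given by
$h(s)=s$. Since $h_\alpha$ is locally Lipschitz away from $0$, the
solutions below are the only ones with their initial states.

We begin with three agents. Let $a_{12}=a_{21}=a_{23}=\ua$, and let all
other weights be zero, so that agent $3$ is a root. Choose
$\beta\ua=\frac52\gamma$. This satisfies~\eqref{eq:old}, which here reads
$\beta\ua>2\gamma$. Put $g=(1+\sqrt5)/2$. At the point $(g,1,0)$, the
linear coupling equals
\[
\beta\ua\,(1-g,\;g-2,\;0)=-\beta\ua\,(2-g)\,(g,1,0).
\]
Therefore the linear system has the solution
\begin{equation}\label{eq:three}
r(t)=2e^{\kappa t}(g,1,0),\qquad
\kappa=\gamma\big[1-\tfrac52(2-g)\big].
\end{equation}
Because $2-g<2/5$, we have $\kappa>0$. The gaps start at $2(g-1)>1$ and
$2$, and they increase. So~\eqref{eq:three} solves~\eqref{eq:sys}, and the
agents diverge exponentially.

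\begin{proposition}\label{pr:lower}
Let $n\geq2$, $h=h_\alpha$, $\phi(t,s)=\gamma s$, and
$0<\beta\ua\leq\gamma w_{n-1}$. There are a fixed graph satisfying (A2)
and a solution of~\eqref{eq:sys} with $|r_i(t)-r_j(t)|\geq1$ for all
$i\neq j$ and all $t\geq0$.
\end{proposition}

\begin{IEEEproof}
For $k<n$, let $a_{k,k+1}=\ua$ and $a_{kj}=\oa$ for all $j<k$. Let all
other weights be zero. Agent $n$ is a root. Consider the linear system,
and put $d_k=r_k-r_{k+1}$. Then $u_n=0$ and
\[
u_k=\beta\ua\Big(M\sum_{j<k}j\,d_j-d_k\Big),\qquad k<n.
\]
Consequently,
\begin{align*}
\dot d_k&=\gamma d_k+\beta\ua\,[d_{k+1}-(1+kM)d_k],\quad k\leq n-2,\\
\dot d_{n-1}&=\gamma d_{n-1}+u_{n-1}.
\end{align*}
This has the form $\dot d=Qd$, where $Q$ has nonnegative off-diagonal
entries. Hence $e^{Qt}$ is entrywise nonnegative for $t\geq0$.

Start from $d(0)=w=(w_1,\ldots,w_{n-1})^T$. Since $w_{j+1}-w_j=jMw_j$, we
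have $u_k(0)=-\beta\ua$ for every $k<n$. Thus, entrywise,
\[
Qw=\gamma w-\beta\ua\,(0,\ldots,0,1)^T\geq0.
\]
It follows that $\dot d(t)=e^{Qt}Qw\geq0$, so $d_k(t)\geq w_k\geq1$ for
all $t\geq0$. This solution of the linear system therefore also
solves~\eqref{eq:sys}.
\end{IEEEproof}

Thus a gain that works for all graphs and drifts allowed by (A1) and (A2)
must satisfy $\beta\ua>\gamma w_{n-1}$, while
$\beta\ua>\sigma\gamma w_{n-1}$ suffices by Theorem~\ref{th:main}. The
ratio $\sigma$ of the two thresholds is less than $e-1$. It is also at
most $1+1/M$, because $w_k\geq(1+M)^{k-1}$, so it tends to $1$ as
$\oa/\ua\to\infty$.

\begin{corollary}
For every $n\geq3$, $\gamma>0$, $\alpha\in(0,1)$ and $0<\ua\leq\oa$,
condition~\eqref{eq:old} fails to guarantee even asymptotic consensus
under the hypotheses listed in Remark~\ref{rem:orig}.
\end{corollary}

\begin{IEEEproof}
For $n=3$, use~\eqref{eq:three}. For $n\geq4$, by
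Proposition~\ref{pr:lower} and $w_{n-1}\geq(n-1)!$, it suffices to check
that $1/(1-\cos(\pi/n))<(n-1)!$. For $n=4$, the left side is
$2+\sqrt2<6$. For $n\geq5$, it equals $1/(2\sin^2(\pi/(2n)))$, which is at
most $n^2/2<(n-1)!$.
\end{IEEEproof}

\begin{remark}
In~\cite{CaoRen}, the comparison system is specified through the
derivative of the largest state minus the smallest one. This constrains
only the extreme agents, but the argument then imposes the same law on all
agents. The outward pulls on the interior agents are lost at that step.
These are the terms $Mm_kh(z_k)$ in~\eqref{eq:local}, and they cause the
factorial growth in Proposition~\ref{pr:lower}.
\end{remark}

\section{Conclusion}\label{sec:con}

We proved finite-time consensus for scalar agents with a common unknown
Lipschitz drift, under the gain condition~\eqref{eq:new} and arbitrary
switching among rooted directed graphs with nonzero weights in
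$[\ua,\oa]$. The proof consists of one sorted sum of distances, one path
to a root, and one telescoping estimate. The gain condition stated
in~\cite{CaoRen} is valid only for two agents. Its replacement is optimal
for this class of graphs and drifts up to a factor smaller than $e-1$.

\begin{thebibliography}{12}

\bibitem{Moreau}
L.~Moreau, ``Stability of continuous-time distributed consensus
algorithms,'' arXiv:math/0409010, 2004.

\bibitem{Cortes}
J.~Cort\'es, ``Finite-time convergent gradient flows with applications to
network consensus,'' \emph{Automatica}, vol.~42, no.~11, 2006.

\bibitem{HHB}
Q.~Hui, W.~M. Haddad, and S.~P. Bhat, ``Finite-time semistability and
consensus for nonlinear dynamical networks,'' \emph{IEEE Trans. Autom.
Control}, vol.~53, no.~8, 2008.

\bibitem{WangXiao}
L.~Wang and F.~Xiao, ``Finite-time consensus problems for networks of
dynamic agents,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~4, 2010.

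\bibitem{Gomez}
D.~G\'omez-Guti\'errez, C.~R. V\'azquez, S.~\v{C}elikovsk\'y, J.~D.
S\'anchez-Torres, and J.~Ruiz-Le\'on, ``On finite-time and fixed-time
consensus algorithms for dynamic networks switching among disconnected
digraphs,'' arXiv:1811.00111, 2018.

\bibitem{YCC}
W.~Yu, G.~Chen, and M.~Cao, ``Consensus in directed networks of agents
with nonlinear dynamics,'' \emph{IEEE Trans. Autom. Control}, vol.~56,
no.~6, 2011.

\bibitem{CaoRen}
Y.~Cao and W.~Ren, ``Finite-time consensus for multi-agent networks with
unknown inherent nonlinear dynamics,'' arXiv:1302.4761, 2013.

\bibitem{HT}
J.~M. Hendrickx and J.~N. Tsitsiklis, ``Convergence of type-symmetric and
cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom.
Control}, vol.~58, no.~1, 2013. Extended version: arXiv:1102.2361.

\bibitem{BB}
S.~P. Bhat and D.~S. Bernstein, ``Finite-time stability of continuous
autonomous systems,'' \emph{SIAM J. Control Optim.}, vol.~38, no.~3, 2000.

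\bibitem{ACP}
S.~Aksoy, F.~Chung, and X.~Peng, ``Extreme values of the stationary
distribution of random walks on directed graphs,'' arXiv:1602.01162, 2016.

\bibitem{Filippov}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand
Sides}. Kluwer, 1988.

\bibitem{OM}
R.~Ofir and A.~S. Morse, ``On determining the convergence rate of an
infinite product of stochastic matrices,'' arXiv:2607.03623, 2026.

\end{thebibliography}

\end{document}
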